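# The integrality gap of the equilibrium in a random multi-agent Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** A fixed number of agents share $n$ machines, and the assignment costs are independent uniform or exponential variables. We study the assignment that best approximates the Kalai–Smorodinsky solution, for two agents with any fixed positive shares of the jobs, or for several agents with equal shares. With high probability, the gap between this problem and its linear relaxation is $O((\log n/n)^{3/2})$, and best-bound branch-and-bound closes it with polynomially many nodes, whichever fractional variables it branches on. This order of the gap is exact for all but a vanishing fraction of the bargaining weights near the symmetric one. Both upper bounds hold simultaneously on the part of the Pareto frontier where the rates of exchange between agents are bounded, and the Pareto-optimal assignments of that part can be listed in polynomial time. For agents of the same size, the equilibrium costs only $O(1/n)$ more than the global optimum, in probability.

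**Keywords:** competitive assignment; equilibrium; Pareto-optimality; integrality gap; branch-and-bound.

## 1 Introduction

The *Assignment Problem* (AP) asks for a cheapest matching of $n$ jobs to $n$ machines. It is solved by its linear relaxation, and with independent uniform or exponential costs its optimal value tends to $\zeta(2)$ (Aldous, 2001).

When the jobs belong to competing agents, one looks for a fair compromise instead. Felici et al. (2009) defined the *Equilibrium Assignment Problem* (EAP) for two agents. They proved it $\mathcal{NP}$-hard and identified the optimum of its relaxation with the bargaining solution of Kalai and Smorodinsky (1975). On random instances they observed that branch-and-bound needs few nodes, and that the equilibrium is almost as cheap as the global optimum. They also asked how to enumerate Pareto-optimal (PO) solutions efficiently.

Guarantees of this kind are known for random binary programs with a *fixed* number of constraints. The integrality gap is then $O(\log^2 n/n)$ (Lueker, 1982; Dyer and Frieze, 1989; Borst et al., 2023a,b), and branch-and-bound is polynomial (Dey et al., 2023). Those proofs repair a fractional solution by changing a few variables independently. EAP has more than $2n$ constraints, and its variables change along long cycles that interfere with each other.

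Other work does not reach the precision needed here. Patching methods for budgeted matching lose the cost of a few edges (Berger et al., 2011), which is of order $1/n$. Smoothed analysis gives rounding algorithms and polynomial bounds on Pareto sets (Beier and Vöcking, 2006; Brunsch and Röglin, 2015), but does not estimate the relaxation. Bennett et al. (2026) find the limiting cost of a random AP with a colour constraint, and Shkrob (2026) counts the assignments within a constant of the optimum. We know of no earlier sharp gap estimate, or polynomial bound for branch-and-bound, for a random AP with side constraints.

We consider a fixed number of agents with fixed positive shares of the jobs, and independent uniform or exponential costs. With probability tending to one:

- wherever the rates of exchange between agents are bounded, the gap is $O((\log n/n)^{3/2})$, best-bound branch-and-bound is polynomial, and the PO assignments can be listed in polynomial time (Theorem 7)
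- this applies to EAP with two agents, or with agents of equal shares, and the order of the gap is exact for all but a vanishing fraction of the nearby bargaining weights (Theorem 9).

For agents of the same size, we also show that the equilibrium exceeds the minimum total cost by $O(1/n)$ in probability (Theorem 10).

The exponent of the logarithm matters. Our bound on the number of assignments within $E$ of an optimum grows like $\exp(CnE^{2/3})$, in line with the scaling predicted by Aldous and Percus (2003). It is polynomial only up to $E=O((\log n/n)^{3/2})$.

Several ingredients come from earlier work. Conditioning on an optimal basis goes back to Dyer et al. (1986), and Bell and Frieze (2023) count assignments by their non-basic arcs; we use none of their estimates on the basis. Formula (3) is a weighted version of the change of variables of Mordant (2026). Proposition 1 is related to the urn models of Buck et al. (2002) and Wästlund (2010). Fourier analysis was applied to integrality gaps by Borst et al. (2023b), and the passage from counting to tree size is due to Dey et al. (2023). The main new step, Proposition 6, builds cheap cycles that move all the agents' costs by prescribed amounts.

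Section 2 fixes the model. Section 3 describes an optimal basis, and Section 4 studies the assignments close to it. Section 5 contains the results on the equilibrium, and Section 6 lists open questions.

## 2 Problem statement

The number $k\ge2$ of agents is fixed. Job $i$ belongs to agent $a(i)$, and the share of the jobs owned by agent $a$ tends to $\alpha_a>0$. The costs $c_{ij}$ are independent, and either all exponential with mean one or all uniform on $[0,1]$. The proofs treat exponential costs, and Section 5.4 transfers them to uniform costs.

For a point $x$ of the assignment polytope $\mathcal A$, let $c(x)=(c_1(x),\dots,c_k(x))$ be the vector of the agents' costs. Assignments, the vertices of $\mathcal A$, are denoted by $\sigma$. Given an origin $c^0\in\mathbb R^k$ and a positive direction $\delta\in\mathbb R^k$, put

$$r^*=\min_\sigma\max_a\frac{c_a(\sigma)-c^0_a}{\delta_a},\qquad r^{LP}=\min_{x\in\mathcal A}\max_a\frac{c_a(x)-c^0_a}{\delta_a}.\tag{1}$$

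Let $c_a^*$ be the optimal cost of agent $a$ alone. Let $d_a$ be its optimal cost on the machines left when the other agents have minimised their total cost. For positive *bargaining weights* $\beta$ with $\sum_a\beta_a=k$, the *weighted EAP* is (1) with

$$c^0_a=c_a^*,\qquad \delta_a=\beta_a(d_a-c_a^*).\tag{2}$$

The case $k=2$, $\beta=(1,1)$ is the problem of Felici et al. (2009).

For $\lambda\ge0$ let $z(\lambda)=\min_\sigma\lambda\cdot c(\sigma)$, and call $\operatorname{exc}_\lambda(x)=\lambda\cdot c(x)-z(\lambda)$ the *excess* of $x$. Put $y=c^0+r^{LP}\delta$. By linear programming duality there is a *multiplier*, that is, a non-zero $\lambda\ge0$ with $\lambda\cdot y=z(\lambda)$.

Fix $\kappa\ge1$. We call $(c^0,\delta)$ *$\kappa$-balanced* if $\delta\in[1/\kappa,\kappa]^k$ and it has a multiplier in

$$\Lambda=\{\lambda\in[1,\kappa]^k:\min_a\lambda_a=1\}.$$

In this case $y$ is a convex combination of the cost vectors of assignments with zero excess. A PO assignment $\sigma$ is called $\kappa$-balanced if the pair $c^0=c(\sigma)$, $\delta=(1,\dots,1)$ is.

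The *best-bound scheme* selects an open node with the smallest relaxation value. It stops if the solution of that node is integral, and otherwise branches on any fractional variable $x_{ij}$.

We write $\varepsilon_n=(\log n/n)^{3/2}$. The positive constants $\gamma$ (small) and $C$ (large) depend only on $k,\alpha,\kappa$, and $L$ is a fixed power of $\log n$. All three may change from line to line. An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly in $\lambda\in\Lambda$.

## 3 Structure of an optimal basis

In Sections 3 and 4 we fix $\lambda\in\Lambda$. The weighted cost $w_{ij}=\lambda_{a(i)}c_{ij}$ is exponential with rate $\rho_i=1/\lambda_{a(i)}\in[1/\kappa,1]$. Let $\mu$ be the optimal assignment for these costs.

### 3.1 Distribution of the basis

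The *arc* $i\to i'$ hands machine $\mu(i)$ to job $i'$, and has length $w_{i'\mu(i)}-w_{i\mu(i)}$. Every assignment arises from $\mu$ through disjoint cycles of arcs.

Let $u_i$ be the distance from job $i$ to job 1, and let $v_{\mu(i)}=u_i+w_{i\mu(i)}$. The reduced costs $s_{ij}=w_{ij}-v_j+u_i$ are non-negative. Almost surely the shortest paths form a tree, with arcs $i\to p(i)$ for $i\neq1$. The excess of an assignment is the sum of the reduced costs of its non-tree arcs.

Let $T$ be the bipartite spanning tree that joins each machine $\mu(i)$ to $i$ and, if $i\ne1$, to $p(i)$. It determines $\mu$ and $p$. The map from the costs on $T$ to $(u,v)$, with $u_1=0$, is unimodular. A tree of this form is the selected one exactly when all the other reduced costs are positive. Hence $(T,u,v)$ has density

$$\prod_{ij\in T}\rho_i\,\mathbf 1[u_i<v_j]\;\cdot\;\exp\Big(-\sum_{i,j}\rho_i(v_j-u_i)^+\Big).\tag{3}$$

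Given $(T,u,v)$, the variables $s_{ij}-(u_i-v_j)^+$ for $ij\notin T$ are independent exponentials of rate $\rho_i$.

Sort the $2n$ potentials. For a gap between consecutive ones, let $R$ be the total rate of the jobs to its left and $M$ the number of machines to its right. The sum in (3) equals the sum of $RM$ times the gap length. Given $T$ and the order, the gaps are therefore independent exponentials with rates $RM$.

We compare the order and the map $p$ with a simpler law $Q$.

1. Draw independent exponential clocks of rates $\rho_i$, and $n$ independent uniform points of $[0,1]$. Give the points $z_i$, in increasing order, to the jobs taken in decreasing order of their clocks.
2. Independently for each $i$, draw $z_i'$ uniformly in $[z_i,1]$. If $i\ne1$, draw $p(i)$ from $\{i':z_{i'}<z'_i\}$ with probability proportional to $\rho_{i'}$.

The order of the symbols $z_i,z_i'$ stands for that of $u_i,v_{\mu(i)}$. Under $Q$ the map $p$ may have cycles.

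**Proposition 1:** *Every event determined by the order and by $p$ has probability at most $\kappa n^2$ times its $Q$-probability.*

*Proof:* Fix an order and a tree $p$ compatible with it. Let $R^{(j)}$ be the total rate of the first $j$ jobs, and $R_i$ that of the jobs preceding $v_{\mu(i)}$. Let $M_i$ be the number of machines following $u_i$.

Integrate (3) over the gaps and sum over the $n!$ choices of $\mu$. The factors $1/M$ of the gaps that end at a machine cancel $n!$. The first job has $M_i=n$ and no gap before it. The probability is thus

$$\frac{\prod_i\rho_i}{\prod_{j<n}R^{(j)}}\cdot\frac n{\prod_iM_i}\cdot\frac1{R_1}\prod_{i\ne1}\frac{\rho_{p(i)}}{R_i}.$$

Under $Q$, the order of the jobs has probability $\prod_i\rho_i/\prod_{j\le n}R^{(j)}$. Up to relabelling and the map $t\mapsto1-e^{-t}$, the pairs $(z_i,z_i')$ are the first two points of independent unit Poisson processes. Each next symbol comes from a uniformly chosen unfinished process. So, given the order of the jobs, the full order has probability $1/\prod_iM_i$. Finally, $p$ has probability $\prod_{i\neq1}\rho_{p(i)}/R_i$. The ratio of the two laws is $nR^{(n)}/R_1\le\kappa n^2$. □

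Every machine lies to the right of its job, so the $j$-th gap has rate between $j(2n-j)/(4\kappa)$ and $n^2$. This has three consequences.

**Observation 2:**

(i) W.o.p. all potentials are at most $C\log^3n/n$ in absolute value.

(ii) W.o.p. every interval of length $t$ contains at most $C(nt+n^{0.1})$ of the numbers $nv_j$.

(iii) $\mathbb E\sum_iw_{i\mu(i)}^2\le C/n$.

For (i), no gap exceeds $\log^2n$ times its mean. For (ii), apply Chernoff's bound to blocks of $\lceil n^{0.1}\rceil$ gaps. For (iii), the $j$-th potential from either end, $j\le n$, is within $C\log(en/j)/n$ of the median in $L^2$ norm.

Call *low* the $\lceil n/2\rceil$ jobs with the smallest $u_i$. A machine is *high* if its potential exceeds those of all low jobs, and the arc $i\to p(i)$ is high if $\mu(i)$ is.

Outside an event of $Q$-probability $e^{-\gamma n}$, each agent has at least $\gamma n$ low jobs, and all low jobs have $z_i\le3/4$. Indeed, fewer than $n/2$ clocks exceed $2\kappa$, and a positive fraction of each agent's clocks do. Condition on such an outcome of step 1. Since $z_i'>3/4$ with probability at least $1/4$,

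$$Q(\text{the arc of }i\text{ is high and }p(i)=i')\ge\gamma/n\quad\text{for all }i\ne1\text{ and all low }i'.\tag{4}$$

### 3.2 Pieces and bridges

Let $e_1,\dots,e_{k-1}$ be the unit vectors of $\mathbb R^{k-1}$, and let $e_k=0$. The *value* of the arc $i\to i'$ is $nv_{\mu(i)}(e_{a(i')}-e_{a(i)})$. Values add along paths, and $\operatorname{val}(\sigma)$ is the total over the cycles that produce $\sigma$. Summing $w_{ij}=v_j-u_i+s_{ij}$ over the jobs of one agent gives

$$0\le\lambda_a\big(c_a(\sigma)-c_a(\mu)\big)-\operatorname{val}_a(\sigma)/n\le\operatorname{exc}_\lambda(\sigma)\qquad(a<k).\tag{5}$$

The low jobs of agent $k$ are called *ports*. They form a set $\Omega$ of size $N$. A *bridge* is a high tree arc between two ports, and we use the same name for its machine. Arcs between ports have value zero. Deleting the bridges splits the jobs into *pieces*.

On each piece choose a function $h$ such that every tree arc $i\to i'$ inside it has value $h(i')-h(i)$. Reversing an arc, with the same machine, negates its value. So $h$ does not depend on the orientation of the piece.

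Draw a uniform port $\omega$, then a uniform port $\omega'$ of the same piece, and put $Z=h(\omega')-h(\omega)$. The law of $Z$ is symmetric. Define

$$\Gamma=\mathbb E\,ZZ^{\mathsf T},\qquad\psi(\theta)=1-\mathbb E\cos(\theta\cdot Z),$$

where the expectations concern these two draws only.

**Proposition 3:** *W.o.p. the following hold.*

(i) *$N\ge\gamma n$, every piece $U$ has $|U|\le L$, and $\sum_U|U|^2\le Cn$. The function $h$ varies by at most $L$ on each piece.*

(ii) *$\gamma I\preceq\Gamma\preceq LI$, and $\psi(\theta)\ge\min(|\theta|^2,1)/L$ for $|\theta|\le n^{0.6}$.*

*Proof:* (i) By Proposition 1 we may bound the sizes under $Q$. There, pieces are the components of the graph of non-bridge arcs. Put

$$J(t)=|\{i:z_i\le t\}|,\qquad g_i=1+n\int_{z_i}^1\frac{dt}{J(t)}.$$

W.o.p. $J(t)\ge nt/2$ for all $t\ge\log^2n/n$. Consequently $g_i\le1+2\log(1/z_i)$ when $z_i\ge\log^2n/n$, and w.o.p. $\max g_i\le2\log^2n$ and $\sum g_i^2\le Cn$. Condition on an outcome of step 1 with these properties and (4). Treating $z_i\le3/4$ and $z_i>3/4$ separately, we get

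$$Q(p(i)=i')\le4\kappa g_{i'}/n.\tag{6}$$

The *orbit* of a job follows $p$ until it reaches job 1, or is about to repeat a job or cross a bridge. Two consecutive high arcs into ports end it. By (4), its length has a geometric tail.

Two jobs share a piece exactly when their orbits meet. By (6), the orbit of a uniform job has expected $g$-weight at most $C\sum g_i^2/n\le C$. By (6) again, the orbit of a second uniform job meets it with probability at most $C/n$. Thus $\mathbb E\sum|U|^2\le Cn$.

W.o.p. all orbits have length at most $\log^2n$. Take $j=\lceil\log^2n\rceil$ uniform jobs and reveal their orbits in turn. The probability that these orbits are that short, and that each meets an earlier one, is at most $(C\log^8n/n)^{j-1}$. If a piece has $\log^9n$ jobs or more, all $j$ jobs fall in it with probability at least $(\log^9n/n)^j$. So w.o.p. there is no such piece.

Changing one pair $(z_i',p(i))$ changes $\sum\min(|U|,\log^9n)^2$ by at most $L$. The bounded differences inequality then gives $\sum|U|^2\le Cn$ w.o.p. The bound on $h$ follows from Observation 2(i).

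(ii) For $a<k$, an *$a$-link* is a path $i\to i'\to i''$ of two high tree arcs, where $i,i''$ are ports and $i'$ is a low job of agent $a$. By (4), the expected number of middle jobs of $a$-links is at least $\gamma n$ under $Q$. By bounded differences and Proposition 1, there are $\gamma n$ of them w.o.p. Choose one link for each.

These links use distinct machines and start at distinct ports. Each lies within a piece and has value $\Delta e_a$, where $\Delta=n(v_{\mu(i)}-v_{\mu(i')})$.

By (3), permuting the potentials of the high machines adjacent to two low jobs preserves the true law. Condition on $T$, on $u$, and on the set of these potentials, assumed to satisfy Observation 2(i) and (ii). Reveal the potentials on half of the chosen links, one at a time. Each is uniform among at least $\gamma n$ remaining values.

By Observation 2(ii), each link has $|\Delta|\ge\gamma$ with conditional probability at least $1/2$. So w.o.p. $\gamma n$ links do. The two ends of a link in a piece $U$ are drawn as $(\omega,\omega')$ with probability at least $1/(N|U|)$. The sum of $|U|$ over the links is at most $Cn$, so the sum of $1/|U|$ over these $\gamma n$ links is at least $\gamma n$, by Cauchy–Schwarz. Hence $\mathbb E(\theta\cdot Z)^2\ge\gamma\theta_a^2$ for every $a<k$, and $\Gamma\succeq\gamma I$. The bound $\Gamma\preceq LI$ follows from (i).

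Let $L_1$ be a power of $\log n$ that bounds $|Z|$ and the range of the $nv_j$. For $|\theta|\le1/L_1$ we have $\psi(\theta)\ge\mathbb E(\theta\cdot Z)^2/3$.

For larger $\theta$, some coordinate satisfies $1/(kL_1)\le|\theta_a|\le n^{0.6}$. Fix the first potential of a link. The values of the second that put $\theta_a\Delta$ within $\xi$ of $2\pi\mathbb Z$ lie in $C|\theta_a|L_1$ intervals of length $2\xi/|\theta_a|$. These contain at most $CL_1(n\xi+n^{0.7})$ of the $nv_j$. For $\xi=\gamma/L_1$, this is at most half of the remaining values.

So w.o.p. $\gamma n$ links keep $\theta_a\Delta$ at distance $\xi$ from $2\pi\mathbb Z$. A grid of mesh $1/n$ makes this simultaneous in $\theta_a$, with $\xi/2$ in place of $\xi$. These links contribute at least $1/L$ to $\psi(\theta)$. □

Now condition on $u$, $v$, the set of bridge machines and all other edges of $T$, and suppose that Proposition 3 holds. This fixes the pieces and $h$. By (3), all ways of attaching each bridge to two ports so as to complete a tree are equally likely.

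Let $U_0$ be the piece of job 1. Every other piece $U$ has an *exit* port $o(U)$, to which all its tree paths lead, and a *target* port $f(U)=p(o(U))$. Consider the following *independent model*:

- $o(U)$ is uniform among the ports of $U$
- $f(U)$ is uniform in $\Omega$
- every pair $(U,\omega)$ with $\omega\in\Omega$ has an exponential *label* with rate $1/\lambda_k$.

All these choices are independent. By the weighted Cayley formula, the targets join the pieces into a tree directed towards $U_0$ with probability $|\Omega\cap U_0|/N\ge1/n$. Conditioned on this event, the model has the true law. The label of $(U,\omega)$ is then the reduced cost of $o(U)\to\omega$, unless $\omega$ is $o(U)$ or $f(U)$, when that reduced cost is zero.

A *route* is a cyclic sequence of distinct pieces $U_t\ne U_0$, with entry ports $\omega_t\in U_t$. Its value is $\sum_t(h(o(U_t))-h(\omega_t))$. Its *price* is the sum of the labels of $(U_t,\omega_{t+1})$ over the indices with $\omega_{t+1}\neq f(U_t)$.

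**Observation 4:** An event of probability $\pi$ in the independent model has true conditional probability at most $n\pi$. Routes with disjoint pieces together define an assignment. Its value is the sum of their values, and its excess is at most the sum of their prices.

## 4 Assignments near the Pareto frontier

### 4.1 Number of near-optimal assignments

Let $N_\lambda(E)$ be the number of assignments with excess at most $E$.

**Proposition 5:** *For $m>0$ and $E=(m/n)^{3/2}$,*

$$\mathbb E N_\lambda(E)\le2\exp\big(C(m+m^{3/4}\log^{1/4}n)\big).$$

*If $m=O(n^{0.2})$, then w.o.p. each of these assignments differs from $\mu$ on at most $n^{0.65}$ jobs.*

*Proof:* Let $H_r$ be the number of jobs on the tree paths from $r$ independent uniform jobs to job 1. We claim that

$$\Pr(H_r\ge t)\le Cn^2\exp(Cr-\gamma t^2/n)\qquad(t\le n).\tag{7}$$

We may assume $t\ge Cr$. Work under $Q$, assuming (4). Reveal the paths one arc at a time, stopping each at job 1 or at a job already seen. At most $r$ steps hit a job already seen.

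Except with probability $e^{-\gamma t}$, the first $t/2$ steps visit at least $\gamma t$ distinct low jobs. Each later step then hits one of them with probability at least $\gamma t/n$. The probability of at most $r$ hits in the remaining steps is at most $\exp(r-\gamma t^2/n)$. Proposition 1 gives (7), which implies

$$(\mathbb EH_r^{2r})^{1/(2r)}\le C\sqrt{n(r+\log n)}.$$

An assignment is determined by its non-tree arcs, say $r$ of them. Their tails, and all the jobs that move, lie on the tree paths from their heads to job 1. Given $(T,u,v)$, any $r$ non-tree reduced costs sum to at most $E$ with probability at most $E^r/r!$. Choosing the set of heads, and then a tail for each head, we obtain

$$\mathbb EN_\lambda(E)\le\sum_{r\ge0}\frac{n^r}{r!}\,\mathbb EH_r^r\,\frac{E^r}{r!}\le\sum_{r\ge0}\frac{(Cm^{3/2})^r(r^{r/2}+\log^{r/2}n)}{(r!)^2}.$$

The two resulting series are at most $e^{Cm}$ and $\exp(Cm^{3/4}\log^{1/4}n)$.

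For the last statement, insert the indicator of $H_r\ge n^{0.65}$ and use Cauchy–Schwarz with (7). The sum becomes at most $\exp(O(n^{0.2})-\gamma n^{0.3})$. □

### 4.2 Reaching a prescribed cost vector

Put $\|t\|=|\Gamma^{-1/2}t|$. By Proposition 3, $\|t\|\le C|t|$ and $|t|\le L\|t\|$.

**Proposition 6:** *There are constants $\gamma,C$, and for each $D$ a constant $C_D$, with the following property. For large $n$ and any integer $m$ with $C_D\log n\le m\le\sqrt n$, with probability at least $1-n^{-D}$:*

(i) *every directed tree path has a value of norm at most $C_Dn^{1/4}\log^{3/4}n$*

(ii) *for every $t$ with $\|t\|\le\gamma n^{1/4}m^{3/4}$, some assignment $\sigma$ satisfies*

$$\operatorname{exc}_\lambda(\sigma)\le C(m/n)^{3/2},\qquad|\operatorname{val}(\sigma)-t|\le n^{-1/2}.$$

*Proof:* By Observation 4 we may work in the independent model. Replace $h$ by $\Gamma^{-1/2}h$, so that $\|\cdot\|$ becomes the Euclidean norm. Now $Z$ is symmetric, has identity covariance and satisfies $|Z|\le L$. For suitable powers $L_1,L_2$ of $\log n$,

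$$\psi(\theta)\ge|\theta|^2/3\ \text{ if }|\theta|\le1/L_1,\qquad\psi(\theta)\ge1/L_2\ \text{ if }1/L_1\le|\theta|\le n^{0.55}.\tag{8}$$

It suffices to prove (ii) with accuracy $n^{-0.51}$ in these coordinates.

A walk that follows targets can be generated by independent pairs $(\omega_j,o_j)$ distributed as $(\omega,\omega')$. The pairs are used until the walk *collides*, that is, enters $U_0$ or a piece already seen. The sums $S_j=\sum_{l\le j}(h(o_l)-h(\omega_l))$ form a random walk with steps distributed as $Z$.

There is no collision in $j$ steps with probability at most $\exp(-j(j-1)/(2N))$. So, outside an event of probability $n^{-D-3}$, a given walk ends within $O(\sqrt{n\log n})$ steps. By Bernstein's inequality, its partial sums are $O(n^{1/4}\log^{3/4}n)$ with the same guarantee. Up to an error $L$, the value of a tree path is a difference of two such sums. A union bound over the starting pieces proves (i).

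For (ii) we build a family of routes whose values fill a small ball very finely. A further route then moves this ball to the required position.

*Trials.* Put $\ell=\lfloor\eta\sqrt{n/m}\rfloor$ and $\tau=\sqrt\ell$, with a small constant $\eta$. A *segment* is a walk through $2\ell$ new pieces. Regard each label as the first point of a Poisson process.

A *trial* from a segment takes the next unused point of the processes $(U,\omega)$, where $U$ ranges over the second half of the segment and $\omega$ over $\Omega$. This selects a *source* $U$ and an independent uniform port $\omega_1$, and bounds their label by the time of the point. The trial then walks from $\omega_1$ until it collides or completes a new segment.

A *chain* is a sequence of segments, each obtained by a trial from the previous one. Its first segment is obtained by trials without a source. We traverse a chain by leaving each segment at the source of the next.

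We make at most $m$ trials. Their waiting times are independent exponentials of rate $\ell N/\lambda_k$, so their sum is at most $C(m/n)^{3/2}$ except with probability $e^{-\gamma m}$. Each of our routes uses at most one trial from any segment, so this sum bounds its price.

By Proposition 3(i), a sampled piece has mean size at most $C$ and size at most $L$. W.o.p. the pieces seen therefore contain at most $C\ell m$ ports. If this bound is exceeded we abandon the construction, and count the current and all later trials as successes in the binomial estimates below. Otherwise a trial collides with conditional probability at most $C\ell^2m/N\le C\eta^2$.

Since $|Z|=o(\tau)$, the invariance principle gives a constant $p_0\le1/4$, depending only on $k$, with the following property. For every unit vector $e$, with probability at least $2p_0$,

$$|S_j|\le2\tau\ \ (j\le\ell),\qquad|S_j-\tau e|\le\tau/4\ \ (\ell\le j\le2\ell).\tag{9}$$

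Choose $\eta$ so that the collision probability is at most $p_0$. Put

$$q=\lfloor p_0m/10\rfloor,\qquad A=14+8\sqrt k.$$

*Step 1: a family of routes.* Let $q'=\lfloor\eta'q\rfloor$, with a small constant $\eta'$. Build a chain of $q'$ segments, repeating a trial whenever it collides. Except with probability $e^{-\gamma q'}$, this takes at most $2q'$ trials.

Group the segments into $W=\lfloor q'/(2b+1)\rfloor$ consecutive *hubs*, where $b$ is a large constant. Each hub consists of $b$ entry segments, one middle segment and $b$ exit segments, in this order. Make one more trial from every exit segment. Call it a *chord* if it collides in the first half of an entry segment.

Let $X,Y$ be disjoint sets of $w=\lceil W/200\rceil$ hubs. The first halves of the entry segments of $Y$ contain at least $wb\ell$ ports. A trial from $X$ is therefore a chord into $Y$ with conditional probability at least

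$$2\ell\cdot\tfrac12\cdot wb\ell/N\ge\gamma_1,$$

where $\gamma_1>0$ does not depend on $b$. There are $wb$ such trials. For large $b$, all of them fail with probability at most $8^{-W}$. Except with probability $2^{-W}$, there is thus a chord from $X$ to $Y$ for every such pair.

It follows that every set $S$ of hubs contains a cycle of chords, possibly empty, that misses at most $4w$ of its hubs. We use the depth-first search argument of Ben-Eliezer et al. (2012). At some moment of a search in $S$, the finished and unvisited sets have equal size. No chord leads from the first to the second, so both have fewer than $w$ elements. The stack is then a path containing the rest of $S$. If $|S|>4w$, a chord from its last $w$ hubs to its first $w$ closes the cycle.

Following the chain inside each hub turns the cycle into a route, whose value we call $V(S)$. It contains the first half of the middle segment of exactly the hubs on the cycle. We choose these routes without looking at the exits $o(U)$.

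The value $V(S)$ is a sum of at most one difference $S_j-S_{j'}$ per trial, with an error $L$ at each landing piece. By Doob's inequality, $\mathbb E\exp(\max_{j\le2\ell}|S_j|/\tau)$ is bounded in terms of $k$ alone. If $\eta'$ is small enough, Chernoff's bound therefore gives

$$\max_S|V(S)|\le q\tau/8\tag{10}$$

except with probability $e^{-\gamma q'}$. We fix $\eta'$ in this way, and then $b$. Thus $W\ge\gamma m$.

*Step 2: their values fill a ball.* Let $\nu$ be the law of $V(S)$ for a uniform subset $S$ of the hubs. For a piece $U$, let $\varphi_U(\theta)$ be the average of $e^{\mathrm i\theta\cdot h(\omega)}$ over its ports.

Given the rest of the construction, the exits are independent and uniform. The term $h(o(U))$ cancels in $V(S)-V(S')$ when both routes contain $U$. Averaging over the exits thus gives

$$\mathbb E_o|\hat\nu(\theta)|^2\le\mathbb E_{S,S'}\prod_U|\varphi_U(\theta)|,\tag{11}$$

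where the product runs over the pieces in exactly one of the two routes. Except with probability $e^{-\gamma W}$, independent sets $S,S'$ differ in at least $W/3$ hubs. Their cycles then differ in at least $W/3-8w\ge W/4$ hubs.

Fix $\theta$ with $1/(A\tau)\le|\theta|\le n^{0.55}$. For a sampled piece, $1-|\varphi_U(\theta)|^2$ has mean $\psi(\theta)$. By (8), it is at most $\min(1,L|\theta|^2)\le L\psi(\theta)$, with a larger $L$ on the right. By Chernoff's bound, w.o.p. its sum over the first $\ell$ samples of every trial is at least $\ell\psi(\theta)/2$.

Each middle segment in the product (11) then contributes a factor at most $e^{-\ell\psi(\theta)/4}\le e^{-1/(12A^2)}$. So the expectation of $|\hat\nu(\theta)|^2$, on the event that the routes have been built, is at most

$$e^{-\gamma m}+n^{-\omega(1)}.\tag{12}$$

Let $K$ be a fixed smooth probability density supported in the unit ball, rescaled to radius $n^{-0.51}$. Put $F=\nu*K$ and write $F=F_1+F_2$, where $F_1$ contains the frequencies $|\theta|\le1/(A\tau)$.

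The integral of $|\hat K|$ over $|\theta|>n^{0.55}$ is $n^{-\omega(1)}$. Integrate the square root of (12) over the remaining frequencies of $F_2$, and apply Markov's inequality. If $C_D$ is large, $\sup|F_2|\le n^{-2k}$ except with probability $n^{-D-3}$.

The density $F$ is supported in a ball of radius $o(n)$, so its maximum $F(t_0)$ is at least $n^{-k}$. Bernstein's inequality for band-limited functions gives $|\nabla F_1|\le\sup|F_1|/(A\tau)$. Hence, for $|t-t_0|\le A\tau/2$,

$$F(t)\ge F(t_0)-2n^{-2k}-\tfrac12\big(F(t_0)+n^{-2k}\big)>0.$$

*Every point within $A\tau/2$ of $t_0$ is therefore within $n^{-0.51}$ of some $V(S)$.* By (10), $|t_0|\le q\tau/8+1$.

*Step 3: moving the ball.* Fix $t_1$ with $|t_1|\le q\tau/2$. Continue the exploration with a new chain of $3q$ segments. The *running value* at a piece is the value of the chain from its start through that piece. The *goal* is $0$ for the first $q$ segments and $t_1$ for the others.

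Once a trial has selected its source, let $e$ point from the running value there towards the goal. Accept the trial if it does not collide and satisfies (9). This has conditional probability at least $p_0$, so $m/2$ trials suffice, except with probability $e^{-\gamma m}$.

If the source is at distance $d$ from the goal, the second half of the new segment stays within $|d-\tau|+\tau/4$ of the goal. Thus the running value is within $4\tau$ of $0$ on the first $q$ segments. It is within $5\tau/4$ of $t_1$ on the second halves of the last $q$.

Make one more trial from each of the last $q$ segments. Call it a success if it collides in the first half of one of the first $q$ segments, and its partial sums until then are at most $4\sqrt k\,\tau$ in norm. By Kolmogorov's inequality, the last condition fails with probability at most $1/8$. A success therefore has conditional probability at least $2\ell\cdot\frac12\cdot q\ell/N\ge\gamma$.

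Except with probability $e^{-\gamma m}$, some trial succeeds. It closes a route with value within $(6+4\sqrt k)\tau$ of $t_1$, disjoint from all routes of Step 1. The total number of trials is at most $3q'+m/2+q\le m$.

Run Step 3, as a separate continuation of Step 1, for each of the at most $(Cm)^k$ points $t_1$ of a $\tau$-net of the ball of radius $q\tau/2$. For large $C_D$, a union bound shows that all these runs succeed with the required probability.

Finally, let $|t|\le q\tau/4$. Step 3 supplies a route whose value $V$ is within $(7+4\sqrt k)\tau=A\tau/2$ of $t-t_0$. Step 2 supplies a disjoint route with value within $n^{-0.51}$ of $t-V$. Together they give the required assignment, and $q\tau/4\ge\gamma n^{1/4}m^{3/4}$. □

## 5 Equilibrium between agents

### 5.1 Bounds for the equilibrium problem

**Theorem 7:** *Fix $k$, the shares $\alpha_a>0$ and $\kappa$, and let the costs be independent and uniform or exponential. There is a constant $C$ such that w.h.p.:*

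(i) *every $\kappa$-balanced pair $(c^0,\delta)$ satisfies $r^*-r^{LP}\le C(\log n/n)^{3/2}$*

(ii) *for every such pair and every branching rule, the best-bound scheme solves (1) with at most $n^C$ nodes*

(iii) *a list of PO assignments that includes all the $\kappa$-balanced ones can be computed in $n^C$ arithmetic operations.*

*The pairs may depend on the costs.*

*Proof:* (i) W.h.p. $z(\lambda)\le C$ on $\Lambda$. Take a grid of mesh $n^{-10}$ in $\Lambda$. By a union bound, w.h.p. the following hold at every grid point.

- The conclusions of Observation 2(i) and Proposition 3 hold.
- So do those of Proposition 6, with $D=10k+1$ and $m=\lceil C_*\log n\rceil$. The constant $C_*\ge C_D$ is chosen below.
- Fewer than $2k$ non-tree arcs have reduced cost at most $n^{-9}$. This fails at a given point with probability at most $(n^2n^{-9})^{2k}$.

Let a balanced pair have multiplier $\lambda'$, and let $\lambda$ be the nearest grid point. Every $\lambda'$-optimal assignment has $\lambda$-excess at most $n^{-9}$. It therefore arises from $\mu$ through fewer than $2k$ non-tree arcs and as many tree paths.

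The point $y$ is a convex combination of the cost vectors of such assignments. By (5) and Proposition 6(i), the vector

$$t=\big(n\lambda_a(y_a-c_a(\mu))\big)_{a<k}$$

has $\|t\|\le2k(C_D+1)n^{1/4}\log^{3/4}n$. Choose $C_*$ so large that Proposition 6(ii) applies to $t$.

By (5), the resulting $\sigma$ has $|c_a(\sigma)-y_a|\le C\varepsilon_n$ for $a<k$. Also $|\lambda\cdot(c(\sigma)-y)|\le C\varepsilon_n$, so the same bound holds for $a=k$. This proves (i).

(ii) By Proposition 5 and Markov's inequality, w.h.p. $N_\lambda(C\varepsilon_n)$ is polynomially bounded at all grid points simultaneously.

The scheme branches only on nodes of value at most $r^*$. The solution $x$ of such a node has $c(x)\le y+(r^*-r^{LP})\delta$, and hence $\operatorname{exc}_{\lambda'}(x)\le C\varepsilon_n$. The node is a face of $\mathcal A$, so it contains an assignment with no larger $\lambda'$-excess. That assignment is counted by $N_\lambda(C\varepsilon_n)$, after enlarging $C$. Nodes at the same depth are disjoint, and the depth is at most $n^2$. The tree thus has at most $1+2n^2N_\lambda(C\varepsilon_n)$ nodes.

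(iii) At each grid point, list the assignments of excess at most $C\varepsilon_n$ with the ranking algorithm of Murty (1968). This takes polynomial time per assignment. If an assignment is listed, so is any assignment that dominates it. Discarding those dominated within the list therefore leaves only PO assignments.

A balanced PO assignment $\sigma$ has $r^*=0$ for $c^0=c(\sigma)$ and $\delta=(1,\dots,1)$. By (i), its excess for the corresponding multiplier is $-r^{LP}\sum_a\lambda'_a\le C\varepsilon_n$. Hence it is listed. □

### 5.2 Kalai–Smorodinsky solutions

We use two published facts on exponential costs.

- The optimal cost of assigning $\alpha n+o(n)$ jobs to $n$ machines, $0<\alpha\le1$, has mean tending to $\mathrm{Li}_2(\alpha)=\sum_j\alpha^j/j^2$ (Linusson and Wästlund, 2004; Nair et al., 2005).
- In the square case its variance is $O(1/n)$ (Wästlund, 2005).

For $\alpha<1$ the variance bound is elementary. Let $\mathrm{opt}(S)$ be the optimal cost for a set $S$ of jobs, attained by $\sigma$. Then

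$$c_{i\sigma(i)}\le\mathrm{opt}(S)-\mathrm{opt}(S\setminus\{i\})\le Y_i,\tag{13}$$

where $Y_i$ is the cheapest entry of row $i$ among the machines left free by the optimum for $S\setminus\{i\}$. This variable is exponential with a rate of order $n$. So $\mathbb E\sum_ic_{i\sigma(i)}^2=O(1/n)$, and the Efron–Stein inequality bounds the variance by $O(1/n)$.

The rows are exchangeable. Hence, when several agents minimise their total cost, each pays its proportional share up to $O(n^{-1/2})$ in probability. This follows from the bound on the sum of squares, which in the square case is Observation 2(iii).

The number $d_a$ is the optimum of a square matrix of independent costs. In probability, we thus have $c^*_a\to\mathrm{Li}_2(\alpha_a)$ and $d_a\to\zeta(2)$.

**Proposition 8:** *Let $\mathcal B$ be a set of weights as follows:*

- *if $k=2$, any closed interval of positive weights*
- *if all $\alpha_a=1/k$, a closed ball of small enough fixed radius around $(1,\dots,1)$.*

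*There is a constant $\kappa$ such that w.h.p., for all $\beta\in\mathcal B$, the weighted EAP is $\kappa$-balanced and $1/\kappa\le r^{LP}\le\kappa$.*

*Proof:* The function $\mathrm{Li}_2(\alpha)/\alpha$ is strictly increasing. So the $\delta_a$ are bounded above and away from zero, and $\sum_a\mathrm{Li}_2(\alpha_a)<\zeta(2)$. Since $\sum_ay_a\ge\zeta(2)-o(1)$, the value $r^{LP}$ is bounded away from zero. The global optimum bounds it from above.

Let $\sigma_b$ be the assignment that defines $d_b$. We claim that $c_a(\sigma_b)\le y_a-\gamma$ for all $a\ne b$.

For $k=2$, the difference $y_a-c_a(\sigma_b)$ is $r^{LP}\delta_a$. For equal shares,

$$c_a(\sigma_b)\to\frac{\mathrm{Li}_2(1-1/k)}{k-1}<\frac{\zeta(2)}k.$$

The coordinates of $y$ differ by $O(\max_a|\beta_a-1|)+o(1)$ and sum to at least $\zeta(2)-o(1)$. So the claim holds when the radius is small.

Any multiplier satisfies $\lambda\cdot(c(\sigma_b)-y)\ge0$. Therefore $\lambda_bd_b\ge\gamma\sum_{a\ne b}\lambda_a$ for every $b$, which bounds the ratios of its coordinates. □

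**Theorem 9:** *Let $k=2$, or let all shares equal $1/k$, and let the costs be independent and uniform or exponential. Let $\mathcal B$ be as in Proposition 8. There are constants $\gamma,C>0$ such that w.h.p.:*

(i) *for all $\beta\in\mathcal B$, the weighted EAP has $r^*-r^{LP}\le C(\log n/n)^{3/2}$, and the best-bound scheme solves it with at most $n^C$ nodes*

(ii) *$r^*-r^{LP}\ge\gamma(\log n/n)^{3/2}$ for all $\beta\in\mathcal B$ outside a set of $(k-1)$-dimensional measure at most $n^{-0.1}$.*

*Proof:* Part (i) follows from Theorem 7 and Proposition 8.

For (ii), put $E=\gamma_2\varepsilon_n$, with a small constant $\gamma_2$. Suppose that $\beta$ has gap at most $E$, optimal assignment $\sigma$ and multiplier $\lambda'$. Then $c(\sigma)\le y+E\delta$ and $\lambda'\cdot(c(\sigma)-y)\ge0$. Hence

$$|c(\sigma)-y|\le CE,\qquad\operatorname{exc}_{\lambda'}(\sigma)\le CE.$$

By (2) and Proposition 8, $\beta$ lies in a ball of radius $CE$ determined by $\sigma$. It remains to count the assignments that can occur.

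Take a grid in $\Lambda$ of mesh $n^{-1.2}$, with $O(n^{1.2(k-1)})$ points. Let $\lambda$ be the point nearest to $\lambda'$, with optimal assignment $\mu$. Then

$$\operatorname{exc}_\lambda(\sigma)\le CE+Cn^{-1.2}|c(\sigma)-c(\mu)|.\tag{14}$$

The costs are bounded, so this is $O(n^{-1.2})$. By Proposition 5, $\sigma$ differs from $\mu$ on at most $n^{0.65}$ jobs. By Observation 2(i), $|c(\sigma)-c(\mu)|\le Ln^{-0.35}$. Substituting this in (14) gives $\operatorname{exc}_\lambda(\sigma)\le CE$.

For small $\gamma_2$, Proposition 5 gives $\mathbb EN_\lambda(CE)\le n^{0.05}$. So w.h.p. at most $n^{1.2(k-1)+0.1}$ assignments occur. Their balls have total measure at most

$$n^{1.2(k-1)+0.1}(CE)^{k-1}\le n^{-0.1}.\qquad\square$$

### 5.3 Cost of the equilibrium strategy

**Theorem 10:** *Suppose that each agent owns $n/k$ jobs, that $\beta=(1,\dots,1)$, and that the costs are independent and uniform or exponential. Then the total cost of every optimal solution of EAP exceeds the minimum total cost by $O(1/n)$ in probability.*

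*Proof:* Take $\lambda=(1,\dots,1)$, so that $\mu$ is the global optimum. Choose $r_0$ so that the coordinates of $y^0=c^*+r_0\delta$ sum to $z(\lambda)$.

By Section 5.2, each of $c^*_a$, $d_a$ and $c_a(\mu)$ is independent of $a$ up to $O(n^{-1/2})$ in probability. Hence $t=(n(y^0_a-c_a(\mu)))_{a<k}$ has norm $O(n^{1/2})$ in probability.

Apply Proposition 6(ii) with $m=\lceil Bn^{1/3}\rceil$. It reaches all vectors of norm at most $\gamma B^{3/4}n^{1/2}$. These include $t$, with a limiting probability that tends to one as $B$ grows. By (5), we obtain $\sigma$ with $|c(\sigma)-y^0|\le CB^{3/2}/n$.

Thus $r^*\le r_0+CB^{3/2}/n$. Every optimal solution has total cost at most $\sum_a(c_a^*+r^*\delta_a)\le z(\lambda)+CB^{3/2}/n$. □

This agrees with Table 3 of Felici et al. (2009). After scaling the costs to $[0,1]$, the difference between the equilibrium and the global optimum lies between $1.2/n$ and $1.6/n$ in all eight rows. If instead two equal agents choose one after the other, their total cost tends to $\zeta(2)+\mathrm{Li}_2(1/2)\approx2.227$, against $\zeta(2)\approx1.645$.

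### 5.4 Uniform costs

Put $t=\log^5n/n$ and replace every cost by $\min(c_{ij},t)$. The squared Hellinger distance between a truncated uniform entry and a truncated exponential entry is $O(t^3)$. Since $n^2t^3\to0$, the two matrices can be coupled so that their truncations coincide w.h.p.

Consider a grid of mesh $n^{-10}$ in $\Lambda$. By Observation 2(i), the potentials of the exponential matrix at each grid point remain feasible for the truncated matrix. They give every truncated entry a reduced cost of at least $t/2$. It follows that, for all $\lambda\in\Lambda$, the two matrices have the same $z(\lambda)$ and the same assignments of excess at most $t/4$, with the same cost vectors.

Inequality (13), applied to the truncated matrix, shows that w.h.p. the rectangular optima use no truncated entry. The argument with potentials does the same for the square problems that define $d_a$. So $c^*$ and $d$ also coincide.

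The two matrices therefore have the same balanced pairs, with the same values $r^{LP}$ and $r^*$ and the same optimal assignments. They also have the same counts $N_\lambda(C\varepsilon_n)$. Theorems 7, 9 and 10 follow for uniform costs.

## 6 Conclusions and future works

On the balanced part of the Pareto frontier of a random AP, every fractional compromise is within $O((\log n/n)^{3/2})$ of an assignment. For each supporting objective, only polynomially many assignments are that close to optimal. Together these two facts make the $\mathcal{NP}$-hard equilibrium problem tractable by ordinary branch-and-bound.

Several questions remain. The upper bounds include the symmetric weights, but the lower bound of Theorem 9 has an exceptional set, and we have not shown that it excludes this particular point. We have not treated the ends of the frontier, where the rates of exchange are unbounded. For three or more unequal agents, we have not determined when the equilibrium is balanced. Finally, integer costs deserve a separate analysis, since the experiments of Felici et al. (2009) show that the tree size depends on their range.
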